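\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Wide}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\title{A nearly instance-optimal arc-search interior-point method\\ and the sharp advantage of arcs over lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many iterations a path-following interior-point method can save by moving along arcs instead of lines, and we show that one method obtains nearly all of the saving on every linear optimization problem.
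Suppose that some trajectory of rational arcs with total degree $\D$ reduces the path parameter from $\mu_0$ to $\zeta$ inside the Euclidean neighborhood of the central path. The trajectory may be chosen with full knowledge of the path.
We prove that an inexact infeasible method with Taylor arcs of order $\lceil\log_2 n\rceil$ then needs at most $\D+\log(\mu_0/\zeta)$ iterations, up to a factor polylogarithmic in $\D$ and in the number $n$ of variables.
With a fixed order $p$, the method loses a further factor $n^{1/(2p+2)}$, and this exponent is sharp.

In the same neighborhood, one arc of fixed degree at least two can replace $\Theta(n^{1/4})$ line segments and no more. For the ellipses used in existing arc-search methods, the sharp exponent is $1/6$. In the feasible wide neighborhood, an arc of fixed degree replaces only $O(\log n)$ segments.
\end{abstract}

\section{Introduction}

Interior-point methods (IPMs) solve linear optimization problems (LOPs) in polynomial time, as Karmarkar~\cite{Kar} first showed.
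Most of them follow the central path within a prescribed neighborhood.
From a feasible initial point, the predictor-corrector method of Mizuno, Todd and Ye~\cite{MTY} needs $O(\sqrt n L)$ iterations, where $n$ is the number of variables and $L$ is the logarithm of the required reduction of the duality gap.
Later variants allow infeasible initial points~\cite{KMM,Wright} and inexact solutions of the Newton systems~\cite{MJ,MFT}.

A line-search IPM moves along line segments, while an arc-search IPM moves along curves.
Truncated power series were analyzed in~\cite{MAR,HY,SWM}, and Yang~\cite{Yang11,Yang20} introduced elliptic arcs, which continue to be developed~\cite{YY}.
Iida and Yamashita~\cite{IY} combined the ellipse with inexact directions and infeasible iterates.
They give an iteration bound of $O(n^{1.5}L)$, against $O(n^2L)$ for the corresponding line-search method, and they attribute the difference to the better approximation of the central path.

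Such results compare upper bounds for two particular algorithms. They leave two questions open.
How many iterations can arcs save on a given problem?
And which arcs should be used, among ellipses, power series, Pad\'e approximants and designs not yet proposed?

For line-search IPMs, the complexity on a given problem is well understood.
Sonnevend, Stoer and Zhao~\cite{SSZ} expressed it by a curvature integral and found classes of problems with bounds of order $n^{1/4}$; see also~\cite{Zhao,MT}.
Allamigeon, Benchimol, Gaubert and Joswig~\cite{ABGJ} constructed LOPs that require exponentially many segments.
Allamigeon, Dadush, Loho, Natura and V\'egh~\cite{ADLNV} gave an IPM that is within a polynomial factor of the best polygonal trajectory in a wide neighborhood, and Dadush, Ma, Natura and V\'egh~\cite{DMNV} studied optimal path following in the Euclidean neighborhood by trust-region steps.
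The idea of competing with the best trajectory is taken from these last works, where the competitors are polygonal.

In this paper, the competitors are all trajectories made of rational arcs, and their cost is the sum $\D$ of the degrees.
For a method with arcs of bounded degree, $\D$ is the number of steps up to a constant factor.
We obtain the following results.
\begin{enumerate}
\item If a trajectory of total degree $\D$ exists in the Euclidean neighborhood, then an inexact infeasible predictor-corrector method of order $p$ needs at most $n^{1/(2p+2)}(\D+L)$ iterations, up to logarithmic factors in $n$ and $\D$ (Theorem~\ref{thm:main}).
With $p=\lceil\log_2n\rceil$, the method is therefore optimal on every instance among all such trajectories, up to these factors and the additive term $L$.
For each fixed $p$, the exponent is sharp (Theorem~\ref{thm:sharp}).
\item One arc of fixed degree can always be replaced with $O(n^{1/4})$ segments, and one elliptic arc with $O(n^{1/6}\log n)$ segments, regardless of the data and of $L$. Both exponents are attained. In the feasible wide neighborhood, $O(\log n)$ segments suffice (Theorems~\ref{thm:replace} and~\ref{thm:sharp}).
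\end{enumerate}
We also observe that the example of~\cite{ABGJ} requires exponential total degree (Proposition~\ref{prop:exp}).

The algorithm is an inexact version of the classical power-series method~\cite{MAR,SWM}. To our knowledge, its guarantee against arbitrary curved trajectories is new, as are the sharp exponents above.
The main difficulty is that the algorithm sees only derivatives at one point, whereas a competitor only has to stay close to the path.
We show that an arc which stays in the neighborhood for real parameters remains nearly central for nearby complex parameters.
This forces the Taylor series at the current iterate to converge on a comparable disc.

The first result does not cover competitors in wide neighborhoods such as the one in~\cite{IY}.
In a wide neighborhood, a single chord of the feasible central path halves the gap, so the same statement there would give a polylogarithmic number of iterations per halving for every LOP.

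Section~\ref{sec:prelim} defines neighborhoods and trajectories, and Section~\ref{sec:method} states the method.
Section~\ref{sec:proof} proves its iteration bound.
Section~\ref{sec:compare} compares arcs with lines, and Section~\ref{sec:conclusion} lists the remaining questions.

\subsection{Notations}
We write $u\circ v$ for the componentwise product. Quotients, roots and absolute values of vectors are also componentwise, and $e$ is the all-ones vector.
The Euclidean norm on $\Cx^n$ is $\norm{\cdot}$, and $B(a,r)$ is the open disc in $\Cx$ with center $a$ and radius $r$.
We assume $n\ge2$.
The letter $C$ denotes a positive constant that may change between occurrences. Up to Section~\ref{sec:proof}, it depends only on the width $\beta$ of the neighborhood.
We write $f\asymp g$ if $f/C\le g\le Cf$.

\section{Preliminaries}\label{sec:prelim}

Let $A\in\R^{m\times n}$ have full row rank. We consider the primal-dual pair
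\[
\min\{c^\top x: Ax=b,\ x\ge0\},\qquad \max\{b^\top y: A^\top y+s=c,\ s\ge0\}.
\]
Let $(x^0,y^0,s^0)$ be the initial point and $\mu_0=(x^0)^\top s^0/n$. Both standard initializations are allowed.

\begin{assumption}\label{ass:start}
An optimal solution $(x^*,y^*,s^*)$ exists, and one of the following holds.
\begin{itemize}
\item[(I)] $(x^0,y^0,s^0)=\omega(e,0,e)$, where $\omega>0$ and $\omega\ge\norm{(x^*,s^*)}_\infty$.
\item[(F)] The initial point is feasible and $\norm{x^0\circ s^0-\mu_0e}\le\mu_0/4$, with $\mu_0>0$.
\end{itemize}
\end{assumption}

Put $W=\ker A$, $\bar b=(Ax^0-b)/\mu_0$ and $\bar c=(A^\top y^0+s^0-c)/\mu_0$. Define
\[
\F(\mu)=\{(x,s): Ax=b+\mu\bar b,\ \ A^\top y+s=c+\mu\bar c\text{ for some }y\}.
\]
We also use this definition for complex $\mu,x,y,s$, and we omit $y$ because $s$ and $\mu$ determine it.
Let $(\hat x,\hat s)=(x^0-x^*,s^0-s^*)/\mu_0$ in case (I) and $(\hat x,\hat s)=0$ in case (F). Then $(\hat x,\hat s)\ge0$ and
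\begin{equation}\label{eq:F}
\F(\mu)=(x^*+\mu\hat x+W)\times(s^*+\mu\hat s+W^\perp).
\end{equation}

A point is a triple $z=(x,s,\mu)$, and $\mu$ is called its level. For $\beta\in(0,1)$, the Euclidean neighborhood of the central path is
\[
\N(\beta)=\{(x,s,\mu): 0<\mu\le\mu_0,\ (x,s)\in\F(\mu),\ (x,s)>0,\ \norm{x\circ s-\mu e}\le\beta\mu\}.
\]
At level $\mu$, we have $x^\top s\le2n\mu$, and the residuals are $\mu/\mu_0$ times the initial ones.
The goal is to reach a given level $\zeta\in(0,\mu_0)$, and we put $L=\log(\mu_0/\zeta)$.
A feasible method may take $\mu=x^\top s/n$, which is an affine function on the feasible set.

\begin{definition}
An \emph{arc of degree $d\ge1$} is a map $z(t)=(X(t),S(t),M(t))/q(t)$ on $[0,1]$, where $X_i,S_i,M,q$ are real polynomials of degree at most $d$ and $q>0$ on $[0,1]$.
A \emph{trajectory} is a finite sequence of arcs, each beginning where the previous one ends. Its \emph{total degree} is the sum of their degrees.
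\end{definition}

Segments have degree one. An \emph{elliptic arc} is a curve
\[
z-\dot z\sin\alpha+\ddot z(1-\cos\alpha),\qquad 0\le\alpha\le\bar\alpha\le\pi/2,
\]
with arbitrary vectors $\dot z,\ddot z$. It has degree two in $\tan(\alpha/2)$.
We make no assumption on how an arc is computed, so inexact directions are included.

The next lemma collects consequences of the usual orthogonality argument~\cite[Chapter~6]{Wright}.

\begin{lemma}\label{lem:basic}
Let $(x,s,\mu)$ and $(x',s',\mu')$ belong to $\N(\beta)$.
\begin{itemize}
\item[(a)] $\hat s^\top x+\hat x^\top s\le3n$.
\item[(b)] $\norm{x'/x}_1+\norm{s'/s}_1\le Cn\max\{1,\mu'/\mu\}$.
\item[(c)] If $\mu'=\mu$, then $\norm{x'/x-e}\le C$ and $\norm{s'/s-e}\le C$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Only case (I) needs a proof. By~\eqref{eq:F}, $(x-x^*-\mu\hat x)^\top(s-s^*-\mu\hat s)=0$. Dropping nonnegative terms gives
\[
\mu(\hat s^\top x+\hat x^\top s)\le x^\top s+(x^*+\mu\hat x)^\top(s^*+\mu\hat s).
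\]
Since $x_i^*s_i^*=0$, each summand of the last product has one factor equal to $\mu/\omega$ and the other at most $\omega$. The right-hand side is thus at most $3n\mu$.

(b) It suffices to show $x^\top s'+s^\top x'\le8n\max\{\mu,\mu'\}$, because $x_is_i\ge(1-\beta)\mu$.
This inequality is symmetric, so let $\delta=\mu-\mu'\ge0$. Expanding $(x-x'-\delta\hat x)^\top(s-s'-\delta\hat s)=0$ gives
\[
x^\top s'+s^\top x'\le x^\top s+x'^\top s'+\delta(\hat s^\top x'+\hat x^\top s')+\delta^2\hat x^\top\hat s\le 8n\mu,
\]
where we used (a) and $\hat x^\top\hat s\le n/\mu_0$.

(c) Let $u=x'/x$, $v=s'/s$, $w=x\circ s/\mu$ and $w'=x'\circ s'/\mu$.
The identity $(x'-x)^\top(s'-s)=0$ can be written as
\[
\sum_iw_i(\sqrt{u_i}-\sqrt{v_i})^2=\|\sqrt w-\sqrt{w'}\|^2\le4\beta^2 .
\]
The number $(u_iv_i)^{1/4}=(w_i'/w_i)^{1/4}$ lies between $\sqrt{u_i}$ and $\sqrt{v_i}$.
Hence $|\sqrt{u_i}-1|\le|\sqrt{u_i}-\sqrt{v_i}|+|\sqrt{w_i'/w_i}-1|$, and $\norm{\sqrt u-e}\le4/\sqrt{1-\beta}$.
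This bounds $\norm{u-e}$, and $v$ is treated in the same way.
\end{proof}

For a positive diagonal matrix $G$ and $\lambda>0$, the map $(x,s,\mu)\mapsto(\lambda G^{-1}x,\lambda Gs,\lambda^2\mu)$ preserves $x\circ s/\mu$ and the orthogonality in~\eqref{eq:F}.
We say that we \emph{scale at} a point when we use this map to arrange $x=s$ and $\mu=1$ at that point.

\section{The proposed method}\label{sec:method}

Fix an order $p\ge1$, and let $(x^k,s^k,\mu_k)\in\N(1/4)$ be the current iterate.
For $j=1,\dots,p$, the predictor solves
\begin{equation}\label{eq:pred}
\begin{aligned}
Ax^{(j)}&=-[j=1]\,\mu_k\bar b,\qquad A^\top y^{(j)}+s^{(j)}=-[j=1]\,\mu_k\bar c,\\
s^k\circ x^{(j)}+x^k\circ s^{(j)}&=-[j=1]\,x^k\circ s^k-\sum_{l=1}^{j-1}x^{(l)}\circ s^{(j-l)}+\mu_k\varepsilon^{(j)} .
\end{aligned}
\end{equation}
Here $[j=1]$ is one for $j=1$ and zero otherwise, and $\varepsilon^{(j)}$ is the error of the linear solver.
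The $p$ systems share one nonsingular coefficient matrix. They define the arc
\begin{equation}\label{eq:arc}
z^k(\alpha)=\Big(x^k+\sum_{j=1}^p\alpha^jx^{(j)},\ \ s^k+\sum_{j=1}^p\alpha^js^{(j)},\ \ (1-\alpha)\mu_k\Big).
\end{equation}
At the predicted point $(x,s,\mu)$, the corrector finds $\Delta x\in W$ and $\Delta s\in W^\perp$ with
\begin{equation}\label{eq:corr}
s\circ\Delta x+x\circ\Delta s=\mu e-x\circ s+\mu\varepsilon^{(0)} .
\end{equation}
The errors may be arbitrary subject to
\begin{equation}\label{eq:tol}
\|\varepsilon^{(j)}\|\le1/25\qquad(j=0,\dots,p).
\end{equation}

The modified normal equations used in~\cite{MFT,IY} return directions of this form, with an error in the complementarity equation only.
If their residual is $\hat r$, this error has norm at most $\max_i\sqrt{x_is_i}\,\norm{\hat r}$. Thus $\norm{\hat r}\le\sqrt\mu/31$ implies~\eqref{eq:tol}.

\begin{algorithm}[ht]
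\caption{Inexact infeasible arc-search IPM of order $p$}\label{alg}
\begin{algorithmic}[1]
\Require $p\ge1$, $\zeta\in(0,\mu_0)$ and an initial point satisfying Assumption~\ref{ass:start}.
\State $k\gets0$
\While{$\mu_k>\zeta$}
\State Solve~\eqref{eq:pred} for $j=1,\dots,p$ to the accuracy~\eqref{eq:tol}.
\State $\alpha_k\gets\max\{\bar\alpha\in[0,1/2]: z^k(\alpha)\in\N(1/2)\text{ for all }\alpha\in[0,\bar\alpha]\}$
\State Solve~\eqref{eq:corr} at $(x,s,\mu)=z^k(\alpha_k)$ to the accuracy~\eqref{eq:tol}.
\State $(x^{k+1},s^{k+1},\mu_{k+1})\gets(x+\Delta x,s+\Delta s,\mu)$ and $k\gets k+1$
\EndWhile
\end{algorithmic}
\end{algorithm}

The step size is determined by one polynomial inequality in $\alpha$ of degree at most $4p$.
For $p=1$, Algorithm~\ref{alg} is a line-search method of Mizuno--Todd--Ye type.

\begin{lemma}\label{lem:corr}
Every corrector segment lies in $\N(1/2)$, and every iterate lies in $\N(1/4)$.
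\end{lemma}

\begin{proof}
Orthogonal real vectors satisfy $\norm{u\circ v}\le2^{-3/2}\norm{u+v}^2$ \cite[Lemma~5.3]{Wright}.
After scaling at the predicted point, this gives $\norm{\Delta x\circ\Delta s}\le2^{-3/2}\cdot2\cdot0.54^2\mu\le0.21\mu$.
For $\lambda\in[0,1]$, it follows that
\[
\norm{(x+\lambda\Delta x)\circ(s+\lambda\Delta s)-\mu e}\le\Big(\frac{1-\lambda}2+0.04\lambda+0.21\lambda^2\Big)\mu\le\Big(\frac12-\frac\lambda4\Big)\mu .
\]
No product vanishes along the segment, so the variables remain positive.
\end{proof}

\section{Theoretical proof}\label{sec:proof}

Fix $\beta\in[1/2,1)$ and a trajectory in $\N(\beta)$ that begins at level $\mu_0$ and ends at a level at most $\zeta$.
Let $\D$ be its total degree and $d_{\max}$ the largest degree of its arcs. Put
\[
\kappa=n^{-1/(2p+2)},\qquad\Lambda=\log(2n)\log(2d_{\max}).
\]
We use the trajectory to define a density $\Phi$ on the levels, and we show that each iteration of Algorithm~\ref{alg} consumes a fixed amount of $\int\Phi$.

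Arcs on which $\mu$ is constant are discarded. In each remaining arc, of degree $d$ say, we substitute $t^2/(1+t^2)$ for $t$ and clear denominators.
The arc becomes the image of $\R\cup\{\infty\}$ under $z=(X,S,M)/q$, where all degrees are at most $2d$.
The polynomials $M$ and $q$ have degree exactly $2d$ and are positive on $\R$.
Let $Z$ be the multiset of the $4d$ roots of $Mq$, and let $Z_+$ consist of the $2d$ roots in the upper half-plane. Define
\begin{equation}\label{eq:phi}
\phi(t)=\sum_{a\in Z_+}\frac{\im a}{|t-a|^2},\qquad\text{so that}\quad\int_\R\phi(t)\,dt=2\pi d .
\end{equation}
The \emph{exceptional values} of the arc are $0$, $\mu(\infty)$, the finite critical values of the rational function $\mu(t)$, and its finite values on $Z$.
There are at most $8d$ of them, because $\mu$ has at most $4d-2$ critical points on the Riemann sphere.

Let $\Sigma\subset\Cx$ be the set of exceptional values of all the arcs, so that $|\Sigma|\le8\D$. For a level $\nu\notin\Sigma$, let
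\begin{equation}\label{eq:Phi}
\Phi(\nu)=\min\Big\{\frac n\nu,\frac1{\dist(\nu,\Sigma)}\Big\}+\sum_{\text{arcs}}\ \sum_{t\in\R:\,\mu(t)=\nu}\frac{\phi(t)}{|\mu'(t)|}.
\end{equation}

\begin{proposition}\label{prop:step}
If $\mu_{k+1}\ge\zeta$, then $\displaystyle\int_{\mu_{k+1}}^{\mu_k}\Phi(\nu)\,d\nu\ge\frac{\kappa}{C\Lambda}$.
\end{proposition}

We prove the proposition after three lemmas. They rest on the following notion.

\begin{definition}
A \emph{model of radius $\rho\in(0,1/2]$ at level $\nu$} is a holomorphic map $(\tilde x,\tilde s):B(0,\rho)\to\Cx^{2n}$ such that $(\tilde x(0),\tilde s(0),\nu)\in\N(\beta)$ and, for all $\alpha\in B(0,\rho)$,
\begin{gather*}
(\tilde x(\alpha),\tilde s(\alpha))\in\F((1-\alpha)\nu),\qquad|\tilde x(\alpha)|\le2\tilde x(0),\qquad|\tilde s(\alpha)|\le2\tilde s(0),\\
\norm{\tilde x(\alpha)\circ\tilde s(\alpha)-(1-\alpha)\nu e}\le3\nu .
\end{gather*}
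\end{definition}

A model need not pass through the iterate, and the algorithm does not know it. Nevertheless, it guarantees a long step.

\begin{lemma}\label{lem:step}
If a model of radius $\rho$ exists at level $\mu_k$, then $\alpha_k\ge\kappa\rho/C$.
\end{lemma}

\begin{proof}
Scale at the iterate, so that $\mu_k=1$ and $x^k=s^k=v$ with $3/4\le v_i^2\le5/4$.
By Lemma~\ref{lem:basic}(c), the vectors $\tilde x(0)-v\in W$ and $\tilde s(0)-v\in W^\perp$ have norm at most $C$. Put
\[
\xi(\alpha)=\tilde x(\alpha)-\tilde x(0)+v,\qquad\sigma(\alpha)=\tilde s(\alpha)-\tilde s(0)+v .
\]
On $B(0,\rho)$, we have $(\xi,\sigma)\in\F(1-\alpha)$, $\norm{(\xi,\sigma)}_\infty\le C$ and $\norm{\xi\circ\sigma-\tilde x\circ\tilde s}\le C$.
Using the errors actually committed in~\eqref{eq:pred}, define
\[
\pi(\alpha)=(1-\alpha)\,v\circ v+\sum_{j=1}^p\alpha^j\varepsilon^{(j)},\qquad g=\pi-\xi\circ\sigma .
\]
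Then $\norm g\le C$ on $B(0,\rho)$, and $g$, $\xi-v$ and $\sigma-v$ vanish at $\alpha=0$.
Let $\delta=1/20$. By the Schwarz lemma, there is $\rho_1=\rho/C\le\rho$ such that
\[
\norm{\xi-v}_\infty\le\delta,\quad\norm{\sigma-v}_\infty\le\delta,\quad\norm g\le\delta\qquad\text{on }B(0,\rho_1).
\]

Let $\Pi$ and $\Pi'$ be the orthogonal projections onto $W$ and $W^\perp$, extended to $\Cx^n$.
The equation $(\xi+\Pi h)\circ(\sigma+\Pi'h)=\pi$ for $h\in\Cx^n$ is equivalent to
\[
h=\big(g-(\sigma-v)\circ\Pi h-(\xi-v)\circ\Pi'h-\Pi h\circ\Pi'h\big)/v .
\]
On the ball $\norm h\le2\delta$, the right-hand side has norm at most $(2/\sqrt3)(\delta+8\delta^2)\le2\delta$ and Lipschitz constant at most $(2/\sqrt3)\,6\delta<1/2$.
The fixed-point iteration from $h=0$ therefore converges uniformly on $B(0,\rho_1)$ to a holomorphic solution $h(\alpha)$ with $h(0)=0$.

The curve $(\xi+\Pi h,\sigma+\Pi'h)$ starts at $(v,v)$, lies in $\F(1-\alpha)$ and has product $\pi(\alpha)$.
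Its first $p$ Taylor coefficients satisfy~\eqref{eq:pred}, so they equal $(x^{(j)},s^{(j)})$.
Each of its coordinates stays within $3\delta$ of its initial value. Cauchy's estimate gives
\[
\|(x^{(j)},s^{(j)})\|_\infty\le3\delta\rho_1^{-j}\qquad(j=1,\dots,p).
\]

Now let $0\le\alpha\le\kappa\rho_1/4$, so that $\alpha\le1/8$. The product along~\eqref{eq:arc} is $\pi(\alpha)$ plus the terms $\alpha^{j+l}x^{(j)}\circ s^{(l)}$ with $1\le j,l\le p$ and $j+l>p$.
Their sum has norm at most
\[
9\delta^2\sqrt n\sum_{i>p}i\Big(\frac\alpha{\rho_1}\Big)^i\le9\delta^2\sqrt n\sum_{i>p}\Big(\frac\kappa2\Big)^i\le\frac{9\delta^2}2<0.012,
\]
because $\kappa^{p+1}=n^{-1/2}$. The solver errors contribute less than $0.006$ to $\pi(\alpha)$.
The product is thus within $(1-\alpha)/4+0.02\le(1-\alpha)/2$ of $(1-\alpha)e$, and positivity follows by continuity. Hence $\alpha_k\ge\kappa\rho_1/4$.
\end{proof}

\begin{lemma}\label{lem:trivial}
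A model of radius $1/(4n)$ exists at every level $\mu_k$. Consequently, $\alpha_k\ge\kappa/(Cn)$.
\end{lemma}

\begin{proof}
Take $(\tilde x,\tilde s)=(x^k,s^k)-\alpha\mu_k(\hat x,\hat s)$.
Lemma~\ref{lem:basic}(a) gives $\|\mu_k\hat x/x^k\|_1+\|\mu_k\hat s/s^k\|_1\le4n$.
For $|\alpha|<1/(4n)$, the relative changes of all coordinates therefore sum to at most one in absolute value. This gives the bounds on $|\tilde x|$ and $|\tilde s|$, and also $\|\tilde x\circ\tilde s-x^k\circ s^k\|\le(5/4)^2\mu_k$.
Finally, $\|x^k\circ s^k-(1-\alpha)\mu_ke\|\le\mu_k/2$.
\end{proof}

The next lemma extracts models from the competing trajectory. It uses two classical facts.
Koebe's theorem~\cite{Duren} states that the image of an injective holomorphic function $\psi$ on $B(a,r)$ contains $B(\psi(a),r|\psi'(a)|/4)$.
Bernstein's lemma~\cite[Chapter~4]{DL} states that a polynomial of degree $j$ bounded by $H$ on $[-1,1]$ is bounded by $H\varrho^j$ inside the ellipse with foci $\pm1$ whose semiaxes sum to $\varrho$.
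Taking the minor semiaxis $1/j$, we see that such a polynomial is bounded by $3H$ on $B(0,1/j)$.
The Blaschke product in Step~2 is the standard device behind Bernstein inequalities for rational functions~\cite{BE}.

\begin{lemma}\label{lem:model}
Suppose that one of the arcs satisfies $\mu(t_0)=\nu\notin\Sigma$ at some $t_0\in\R$. Then there is $\rho$ with
\[
\rho\nu\ge\frac1{C\Lambda}\min\Big\{\dist(\nu,\Sigma),\frac{|\mu'(t_0)|}{\phi(t_0)}\Big\}
\]
such that a model of radius $\rho$ exists at every level $\nu'$ with $|\nu'-\nu|\le\rho\nu$.
\end{lemma}

\begin{proof}
\emph{Step 1: inverting $\mu$.}
Let $R=\dist(\nu,\Sigma)$, and note that $R\le\nu$.
The disc $B(\nu,R)$ contains no critical value, so $\mu$ has an inverse branch $\psi$ on it with $\psi(\nu)=t_0$.
This branch is injective and omits $Z$ and $\infty$. By uniqueness it commutes with conjugation, so it is real at real points.
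By Koebe's theorem, its image contains $B(t_0,r_0)$, where $r_0=R/(4|\mu'(t_0)|)$.
Thus $B(t_0,r_0)$ is disjoint from $Z$, and $\mu$ maps it injectively into $B(\nu,R)$.
By the Schwarz lemma, $|\mu(t)-\nu|\le\nu/2$ on $B(t_0,r_0/2)$.

\emph{Step 2: centrality at complex parameters.}
Let $f=x\circ s/\mu-e=X\circ S/(Mq)-e$.
The function $f(t)\prod_{a\in Z_+}(t-a)/(t-\bar a)$ is holomorphic and bounded on the closed upper half-plane, and its norm is at most $\beta$ on $\R$.
By the maximum principle, the same bound holds for $\im t\ge0$.
If in addition $|t-t_0|<r\le r_0/2$, then $|t-a|\ge|t_0-a|/2$ for $a\in Z$, and
\[
\norm{f(t)}\le\beta\prod_{a\in Z_+}\Big(1+\frac{4\im t\,\im a}{|t-a|^2}\Big)^{1/2}\le\beta\exp(8r\phi(t_0)).
\]
Conjugation gives the same final bound for $\im t<0$.
Choose $r=\min\{r_0,1/\phi(t_0)\}/C$ with $C$ so large that $r\le r_0/2$ and $\norm f<1$ on $B(t_0,r)$.
Then no $X_i$ or $S_i$ vanishes on $B(t_0,r)$.

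\emph{Step 3: the size of each coordinate.}
Let $g(t)=\log(x_i(t)/x_i(t_0))$ on $B(t_0,r)$, with $g(t_0)=0$.
It is a signed sum of at most $4d$ terms $\log(1+(t-t_0)/(t_0-a))$, where $a$ runs over the roots of $X_i$ and $q$.
Hence $|g|\le4d\log2\le3d$ on $B(t_0,r/2)$.
At real points of this disc, Lemma~\ref{lem:basic}(b), applied in both directions, gives $|g|\le C\log(2n)$.

The Taylor polynomial of $g$ of degree $j=\lceil\log_2(3d)\rceil$ differs from $g$ by at most $3d\,2^{-j}\le1$ on $B(t_0,r/4)$.
Applying Bernstein's lemma to this polynomial, we get $|g|\le C\log(2n)$ on $B(t_0,r/(4j))$.
The Schwarz lemma then gives $|g|\le1/3$ on $B(t_0,r_1)$, where $r_1=r/(C\Lambda)\le r$.
The radius does not depend on $i$, and the same argument applies to $s_i$.

\emph{Step 4: the model.}
Put $\rho=|\mu'(t_0)|r_1/(12\nu)$. Then $\rho\le1/48$, and $\rho$ satisfies the stated lower bound.
By Koebe's theorem for $\mu$ on $B(t_0,r_1)$, the branch $\psi$ maps $B(\nu,3\rho\nu)$ into $B(t_0,r_1)$.
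For $|\nu'-\nu|\le\rho\nu$ and $|\alpha|<\rho$, we may therefore define
\[
(\tilde x(\alpha),\tilde s(\alpha))=(x(t),s(t)),\qquad t=\psi((1-\alpha)\nu').
\]
At $\alpha=0$, this is a point of the arc, so it lies in $\N(\beta)$.
The linear equations defining $\F$ extend to complex $t$ by the identity theorem.
Step~3 and $\exp(2/3)<2$ give the bounds on the coordinates, and Step~2 gives the bound on the product.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
It suffices to show that
\begin{equation}\label{eq:pointwise}
\mu_k-\mu_{k+1}\ge\frac\kappa{C\Lambda\Phi(\nu)}
\end{equation}
for all but finitely many $\nu\in[\mu_{k+1},\mu_k]$.
The trajectory passes through every level in $[\zeta,\mu_0]$. We may thus assume that $\nu\notin\Sigma$ and that $\nu$ is attained on an arc that was not discarded.

If the minimum in~\eqref{eq:Phi} equals $n/\nu$, then~\eqref{eq:pointwise} follows from Lemma~\ref{lem:trivial}.
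Otherwise, Lemma~\ref{lem:model} gives $\rho$ with $\rho\nu\ge1/(C\Lambda\Phi(\nu))$.
If $\mu_k-\nu>\rho\nu$, then $\mu_k-\mu_{k+1}>\rho\nu$.
If $\mu_k-\nu\le\rho\nu$, then a model of radius $\rho$ exists at level $\mu_k$, and Lemma~\ref{lem:step} gives $\mu_k-\mu_{k+1}=\alpha_k\mu_k\ge\kappa\rho\nu/C$.
Both cases imply~\eqref{eq:pointwise}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\beta\in[1/2,1)$. Suppose that a trajectory in $\N(\beta)$ with total degree $\D$ and largest degree $d_{\max}$ leads from level $\mu_0$ to a level at most $\zeta$.
Then, for every $p\ge1$, Algorithm~\ref{alg} stops after at most
\[
C\,n^{1/(2p+2)}\,\log(2n)\log(2d_{\max})\,\big(\D\log(2n)+L\big)
\]
iterations, where $C$ depends only on $\beta$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:step}, the number of iterations is at most $1+C\Lambda\kappa^{-1}\int_\zeta^{\mu_0}\Phi$.
We change variables on the intervals where $\mu(t)$ is monotone. By~\eqref{eq:phi}, the double sum in~\eqref{eq:Phi} has integral at most $2\pi\D$.

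The first term of~\eqref{eq:Phi} is at most $2/\nu$ unless the nearest $w\in\Sigma$ satisfies $|\nu-w|<\nu/2$.
In that case, $2|w|/3<\nu<2|w|$, and the term is at most $\min\{2n/|w|,\,1/|\nu-|w||\}$.
For each $w$, this expression has integral at most $C\log(2n)$ over the indicated range.
Hence $\int_\zeta^{\mu_0}\Phi\le2L+C\D\log(2n)$.
\end{proof}

Take $p=\lceil\log_2n\rceil$, so that $n^{1/(2p+2)}\le\sqrt2$.
Let $\D^*$ be the least total degree of a trajectory in $\N(1/2)$ from level $\mu_0$ to a level at most $\zeta$.
By Lemma~\ref{lem:corr}, the algorithm traces such a trajectory itself, and its total degree is the number $N_{\rm sys}$ of linear systems solved. Therefore, on every LOP,
\[
\D^*\ \le\ N_{\rm sys}\ \le\ C\log^2(2n)\log(2\D^*)\,\big(\D^*\log(2n)+L\big).
\]
For this order, Lemma~\ref{lem:trivial} also bounds the number of iterations by $O(nL)$.

\section{Comparison with line-search IPMs}\label{sec:compare}

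We now ask how many segments one arc can replace.
For $\gamma\in(0,1)$, let $\Wide(\gamma)$ be the feasible wide neighborhood. It consists of the feasible points with $(x,s)>0$, $\mu=x^\top s/n$ and $x\circ s\ge\gamma\mu e$.
In this section, constants may depend on the degree and on the widths of the neighborhoods. They never depend on $n$, $L$ or the data.

\subsection{Upper bounds}

\begin{theorem}\label{thm:replace}
Fix $d\ge1$, $0<\beta<\beta'<1$ and $0<\gamma'<\gamma<1$.
\begin{itemize}
\item[(a)] The ends of an arc of degree $d$ in $\N(\beta)$ can be joined by $O(n^{1/4})$ segments in $\N(\beta')$.
\item[(b)] If the arc is elliptic, $O(n^{1/6}\log n)$ segments suffice.
\item[(c)] The ends of an arc of degree $d$ in $\Wide(\gamma)$ can be joined by $O(\log n)$ segments in $\Wide(\gamma')$.
\end{itemize}
\end{theorem}

The segments will be chords of the arc.
Consider the chord $(1-\lambda)z+\lambda z'$, and put $\Delta x=x'-x$ and $\Delta s=s'-s$. Its product vector is
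\begin{equation}\label{eq:chord}
(1-\lambda)\,x\circ s+\lambda\,x'\circ s'-\lambda(1-\lambda)\,\Delta x\circ\Delta s,
\end{equation}
and its level is at least $\lambda(1-\lambda)\max\{\mu,\mu'\}$.
A chord with ends in $\N(\beta)$ therefore lies in $\N(\beta')$ whenever
\begin{equation}\label{eq:crit}
\norm{\Delta x\circ\Delta s}\le(\beta'-\beta)\max\{\mu,\mu'\}.
\end{equation}
We first prove the estimate that separates ellipses from other conics.

\begin{lemma}\label{lem:ellipse}
Suppose that each of $x_i$, $s_i$ and $\mu$ varies by a factor at most $C$ along an elliptic arc in $\N(\beta)$.
Then the arc can be divided into $O(n^{1/6})$ parts whose chords satisfy~\eqref{eq:crit}.
\end{lemma}

\begin{proof}
Let $2h\le\pi/2$ be the angular length of the arc. Fix any point of the arc and scale at it, so that $x=s=w$ and $\mu=1$ there.
Measure the angle $\alpha$ from this point, in a direction such that $[0,h]$ belongs to the arc.
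With $u=(\sin\alpha)/h$ and $v=2(1-\cos\alpha)/h^2$, the arc has the form
\[
x=w+\dot xu+\ddot xv,\qquad s=w+\dot su+\ddot sv,\qquad\mu=1+\dot\mu u+\ddot\mu v,
\]
and $u^2=v-\chi v^2$ with $\chi=h^2/4\ge0$.

Regard $1,u,v,uv,v^2$ as functions of $\tau=\alpha/h\in[0,1]$.
They are linearly independent for each $h>0$, and they tend to $1,\tau,\dots,\tau^4$ as $h\to0$.
By compactness, the coefficients of any linear combination are bounded by a constant times its maximum. The same holds for vector coefficients, as is seen by applying linear functionals.
Hence $\dot\mu$, $\ddot\mu$ and all entries of $\dot x,\ddot x,\dot s,\ddot s$ are bounded by $C$.
Put $P=\dot x\circ\dot s$ and $K=\norm P$. The coefficients of $v$, $uv$ and $v^2$ in $x\circ s-\mu e$ are
\[
E_2=P+w\circ(\ddot x+\ddot s)-\ddot\mu e,\qquad E_3=\dot x\circ\ddot s+\ddot x\circ\dot s,\qquad E_4=\ddot x\circ\ddot s-\chi P,
\]
and each has norm at most $C$. In particular,
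\begin{equation}\label{eq:K}
K^2=P^\top E_2-P^\top\big(w\circ(\ddot x+\ddot s)\big)+\ddot\mu\,e^\top P .
\end{equation}

To bound the second term, we use $\chi\ge0$ to obtain
\[
(\dot x_i\ddot s_i-\ddot x_i\dot s_i)^2=E_{3,i}^2-4P_iE_{4,i}-4\chi P_i^2\le E_{3,i}^2+4|P_iE_{4,i}| .
\]
Thus $|\dot x_i\ddot s_i|$ and $|\ddot x_i\dot s_i|$ are at most $|E_{3,i}|+|P_iE_{4,i}|^{1/2}$.
Since $P_i(\ddot x_i+\ddot s_i)=\dot x_i(\ddot x_i\dot s_i)+\dot s_i(\dot x_i\ddot s_i)$, the Cauchy--Schwarz inequality bounds the second term of~\eqref{eq:K} in absolute value by $C(\sqrt n+\sqrt{nK})$.

For the third term, note that the direction $\ddot\mu(\dot x,\dot s,\dot\mu)-\dot\mu(\ddot x,\ddot s,\ddot\mu)$ does not change the level.
By~\eqref{eq:F}, its primal and dual parts are orthogonal. This reads
\[
(\ddot\mu^2+\chi\dot\mu^2)\,e^\top P=\dot\mu\ddot\mu\,e^\top E_3-\dot\mu^2e^\top E_4 .
\]
Hence $\ddot\mu^2|e^\top P|\le C\sqrt n$. Multiplying by $|e^\top P|\le\sqrt nK$ gives $|\ddot\mu\,e^\top P|\le C\sqrt{nK}$.

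Now~\eqref{eq:K} yields $K^2\le C(K+\sqrt n+\sqrt{nK})$, so $K\le Cn^{1/3}$.
The base point was arbitrary. Therefore $\|\frac{dx}{d\alpha}\circ\frac{ds}{d\alpha}\|\le Cn^{1/3}\mu/h^2$ along the whole arc.
A chord of angular length $\theta h$ equals $2\sin(\theta h/2)$ times the derivative at the middle angle, so it satisfies~\eqref{eq:crit} when $\theta\le n^{-1/6}/C$.
\end{proof}

The next proof divides the parameter range into bounded blocks and long runs on which polynomials behave like monomials, a device used in harmonic analysis~\cite{CRW}.
The splitting of the coordinates on a long run is a form of the polarization of~\cite{ADLNV}.

\begin{proof}[Proof of Theorem~\ref{thm:replace}]
We begin with (a) and (b). Write $z=(X,S,M)/q$ on $[0,1]$. Then $X_iS_i\asymp Mq$ on $[0,1]$ for every $i$.

\emph{Step 1: blocks.}
Cut $[0,1]$ at the real parts of the roots of $Mq$, and bisect each piece. It suffices to treat one of these $O(1)$ halves.
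Map it affinely onto $[0,1]$, sending the bisection point to $1$.
No root $a$ of $Mq$ then has real part in $(0,2)$, so
\begin{equation}\label{eq:roots}
(t+|a|)/3\le|t-a|\le t+|a|\qquad(0\le t\le1).
\end{equation}
Let $j_0\ge0$ be minimal with $2^{-j_0}\le|a|$ for all these roots.
The \emph{blocks} are $[0,2^{-j_0}]$ and $[2^{-j},2^{1-j}]$ for $1\le j\le j_0$.

By~\eqref{eq:roots}, the polynomials $M$, $q$ and $X_iS_i$ vary by a bounded factor on each block $J$.
Polynomials of bounded degree satisfy $\max_J|X_i|\max_J|S_i|\le C\max_J|X_iS_i|$, by compactness.
Hence $X_i$ and $S_i$ also vary by a bounded factor on $J$.
By Markov's inequality, the logarithmic derivatives of $x_i$, $s_i$ and $\mu$ are $O(1/|J|)$ on $J$.
A chord over a subinterval of length $\theta|J|$ thus has $|\Delta x_i\Delta s_i|\le C\theta^2\mu$.
By~\eqref{eq:crit}, each block needs $O(n^{1/4})$ chords. For an elliptic arc, it needs $O(n^{1/6})$ chords by Lemma~\ref{lem:ellipse}.

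\emph{Step 2: runs.}
Set aside the first block and the $O(1)$ blocks that contain the modulus of a root of $Mq$.
The other blocks form $O(1)$ intervals, which we call runs. Fix a run $[\tau_0,\tau_1]$ and put
\[
\epsilon(t)=\tau_0/|t|+|t|/\tau_1 .
\]
By~\eqref{eq:roots}, we can multiply all the polynomials by one positive constant so that $X_iS_i\asymp Mq\asymp t^\ell$ on the run, where $\ell$ is the number of roots of $Mq$ of modulus less than $\tau_0$.
Write $X_iS_i=\sum_jg_jt^j$. Equivalence of norms on the first and last blocks of the run gives $|g_j|\le C\min\{\tau_0^{\ell-j},\tau_1^{\ell-j}\}$.
Hence $X_iS_i=t^\ell(g_\ell+O(\epsilon))$ for complex $t$ with $\tau_0\le|t|\le\tau_1$.

Let $I=\{t>0:\epsilon(t)\le\delta_1\}$, where $\delta_1$ is a sufficiently small constant.
All but $O(1)$ blocks of the run lie in $I$, so we may assume $I\ne\emptyset$.
Evaluation at a point of $I$ gives $g_\ell\ge1/C$.
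By Rouch\'e's theorem, exactly $\ell$ roots of $X_iS_i$ have modulus at most $C\tau_0$, and the others have modulus at least $\tau_1/C$.
Factoring $X_i,S_i,M,q$ into linear terms, we obtain on $I$
\begin{equation}\label{eq:mono}
x_i=\bar x_it^{k_i}(1+O(\epsilon)),\quad s_i=\bar s_it^{l_i}(1+O(\epsilon)),\quad\mu=\bar\mu t^{k_0}(1+O(\epsilon)),
\end{equation}
with positive coefficients and bounded integer exponents satisfying $k_i+l_i=k_0$.
The factorization also shows that the error terms remain $O(\epsilon)$ when $t\,d/dt$ is applied once or twice.

\emph{Step 3: for most $i$, one of $x_i$ and $s_i$ is nearly constant.}
Let $U=\{i:k_il_i\ne0\}$. We claim that
\begin{equation}\label{eq:U}
|U|\le Cn\,\epsilon(t)\qquad\text{for all }t\in I .
\end{equation}
If $k_0\ne0$, then $\mu$ can serve as the parameter on $I$. By~\eqref{eq:mono}, both $(\mu^2/x_i)\,d^2x_i/d\mu^2$ and $(\mu^2/s_i)\,d^2s_i/d\mu^2$ equal $-k_il_i/k_0^2+O(\epsilon)$.
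By~\eqref{eq:F}, $d^2x/d\mu^2\in W$ and $d^2s/d\mu^2\in W^\perp$. Therefore
\[
\sum_ix_is_i\big(k_i^2l_i^2/k_0^4+O(\epsilon)\big)=0,
\]
which gives~\eqref{eq:U}.
If $k_0=0$, then $\mu$ varies by a bounded factor on $I$. For each $i\in U$, one of $x_i$ and $s_i$ grows by a factor at least $\tau_1/(C\tau_0)$ between the ends of $I$.
Lemma~\ref{lem:basic}(b) gives $|U|\le Cn\tau_0/\tau_1\le Cn\epsilon(t)^2$, and~\eqref{eq:U} holds again.

\emph{Step 4: counting chords.}
Let $I_0=\{t>0:\epsilon(t)\le\delta_2/n\}$, where $\delta_2\le\delta_1$ is a sufficiently small constant.
If $I_0\ne\emptyset$, then $U=\emptyset$ by~\eqref{eq:U}.
For each $i$, one of $x_i$ and $s_i$ then has relative variation $O(\delta_2/n)$ on $I_0$.
Any two points of $I_0$ satisfy
\begin{equation}\label{eq:middle}
|\Delta x_i\Delta s_i|\le C(\delta_2/n)\max\{x_is_i,x_i's_i'\}.
\end{equation}
By~\eqref{eq:crit}, one chord replaces all blocks contained in the interval $I_0$.
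Only $O(\log n)$ blocks of the run remain, and (b) follows from Step~1.

For (a), consider a remaining block $J\subset I$ and a subinterval of length $\theta|J|$.
By~\eqref{eq:mono}, $|\Delta x_i\Delta s_i|$ is at most $C\theta^2\epsilon\mu$ for $i\notin U$ and at most $C\theta^2\mu$ for $i\in U$.
With~\eqref{eq:U}, this gives $\norm{\Delta x\circ\Delta s}\le C\theta^2\sqrt{n\epsilon}\,\mu$.
Since $n\epsilon\ge1/C$ on $J$, the block needs $O((n\epsilon)^{1/4})$ chords.
Up to a constant factor, $\epsilon$ decreases geometrically from each end of the run, so the total is $O(n^{1/4})$.

\emph{Step 5: the wide neighborhood.}
For (c), we have $\gamma Mq\le X_iS_i\le nMq$, and we use the same blocks and runs.
The logarithmic derivative of $\mu$ is still $O(1/|J|)$, so each block splits into $O(1)$ parts on which $\mu$ varies by a factor at most $\gamma/\gamma'$.
The product $x_is_i$ is log-concave along a chord. The chord of such a part therefore satisfies $x_is_i\ge\gamma\min\{\mu,\mu'\}\ge\gamma'\max\{\mu,\mu'\}$ and lies in $\Wide(\gamma')$.

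In Step~2, the bounds on $g_j$ grow by a factor $n$, and the root bounds become $Cn\tau_0$ and $\tau_1/(Cn)$.
Thus~\eqref{eq:mono}, \eqref{eq:U} and~\eqref{eq:middle} hold with $n\tau_0$ and $\tau_1/n$ in place of $\tau_0$ and $\tau_1$, that is, with $n\epsilon$ in place of $\epsilon$.
In Step~3, we use $x_is_i\ge\gamma\mu$ and $\sum_ix_is_i=n\mu$, and the identity $x^\top s'+s^\top x'=n(\mu+\mu')$ replaces Lemma~\ref{lem:basic}(b).
Since $x_is_i\le n\mu$, inequality~\eqref{eq:middle} gives $|\Delta x_i\Delta s_i|\le(\gamma-\gamma')\max\{\mu,\mu'\}$ for small $\delta_2$.
By~\eqref{eq:chord}, one chord in $\Wide(\gamma')$ replaces all but $O(\log n)$ blocks of the run.
\end{proof}

\subsection{A problem that attains the exponents}

For even $n$, consider
\begin{equation}\label{eq:example}
\min\sum_{j=1}^{n/2}x_{2j-1}\quad\text{s.t.}\quad x_{2j-1}+x_{2j}=1\ \ (j=1,\dots,n/2),\quad x\ge0,
\end{equation}
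with a feasible initial point and $\zeta=\mu_0/2$.

\begin{theorem}\label{thm:sharp}
Fix $\beta'\in(0,1)$. Problem~\eqref{eq:example} has the following properties.
\begin{itemize}
\item[(a)] For $\mu_0=1$, the central path from level $\mu_0$ to level $\zeta$ is one arc of degree two. Every polygonal trajectory in $\N(\beta')$ between these levels has $\Omega(n^{1/4})$ segments.
\item[(b)] For $\mu_0=n^{-1/6}/4$, one elliptic arc in $\N(1/8)$ leads from level $\mu_0$ to level $\zeta$. Every polygonal trajectory in $\N(\beta')$ between these levels has $\Omega(n^{1/6})$ segments.
\item[(c)] For $\mu_0=1$ and each fixed $p$, Algorithm~\ref{alg} needs $\Omega(n^{1/(2p+2)})$ iterations.
\end{itemize}
\end{theorem}

\begin{proof}
Consider the points with $(x_{2j-1},x_{2j})=(\xi,1-\xi)$ and $(s_{2j-1},s_{2j})=(1+\sigma,\sigma)$ for all $j$. They satisfy the linear constraints.
The central path consists of those with $\sigma=\xi/(1-2\xi)$ and $\mu=\xi(1-\xi)/(1-2\xi)$, so it is a hyperbola, of degree two in $\xi$.
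Solving for $\xi$ gives
\[
\xi_c(\mu)=\mu+\tfrac12-\sqrt{\mu^2+\tfrac14}\ \le\ \mu .
\]

For the elliptic arc, put $u=\sin\alpha$ and $v=1-\cos\alpha$, and take $\xi=(u-v)/2$, $\sigma=(u+v)/2$ and $\mu=u/2$.
Since $u^2=2v-v^2$, the products are $\mu\mp v^2/2$. As $v\le u^2$, the variables are positive and
\[
\norm{x\circ s-\mu e}/\mu=\sqrt n\,v^2/u\le\sqrt n\,u^3\le1/8\qquad\text{for }0<\mu\le n^{-1/6}/4 .
\]

For the lower bounds, let $\bar\xi$ be the average of the coordinates $x_{2j-1}$.
By Lemma~\ref{lem:basic}(c), every point of the neighborhood satisfies $|\bar\xi-\xi_c(\mu)|\le C\mu_0/\sqrt n$.
Suppose that an arc covers an interval $J$ of levels and that $\bar\xi$ is a polynomial of degree at most $p$ in $\mu$ along it.
The $(p+1)$st finite difference of $\bar\xi$ at equally spaced points spanning $J$ vanishes. The mean value theorem for finite differences then gives
\begin{equation}\label{eq:diff}
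|J|^{p+1}\min_J|\xi_c^{(p+1)}|\le C_p\,\mu_0/\sqrt n .
\end{equation}

Every segment that changes the level is such an arc with $p=1$, and $|\xi_c''|$ is bounded away from zero on $(0,1]$.
Hence $|J|\le C\mu_0^{1/2}n^{-1/4}$, and at least $\mu_0^{1/2}n^{1/4}/C$ segments are needed. This proves (a) and (b).

For (c), the function $\xi_c$ is analytic and is not a polynomial. Thus $|\xi_c^{(p+1)}|$ is bounded away from zero on a subinterval of $[1/2,1]$ that depends only on $p$.
The predictor arcs are polynomials of degree at most $p$ in $\mu$, and the correctors keep $\mu$ fixed.
By~\eqref{eq:diff}, each iteration covers a length $O(n^{-1/(2p+2)})$ of this subinterval.
\end{proof}

By Theorems~\ref{thm:replace}(b) and~\ref{thm:sharp}(a), every trajectory of elliptic arcs in $\N(\beta)$ needs $\Omega(n^{1/12}/\log n)$ arcs on~\eqref{eq:example} with $\mu_0=1$.
Algorithm~\ref{alg} with $p=\lceil\log_2n\rceil$ needs $O(\log^2n)$ iterations on the same problem.
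Consequently, no method that moves along ellipses or lines in $\N(\beta)$ is nearly instance-optimal, however its directions are chosen.

\subsection{A problem on which all arcs are slow}

The example below is due to Allamigeon, Benchimol, Gaubert and Joswig~\cite{ABGJ}, and the comparison with coordinatewise maxima follows~\cite{ABGJ,ADLNV}.
We only add a count of sign changes, which extends their lower bound from segments to arcs.

\begin{proposition}\label{prop:exp}
For every $r\ge1$ and $\gamma\in(0,1)$, there are an LOP with $n=5r+4$ and a number $T>1$ such that every trajectory in $\Wide(\gamma)$ that reduces $x^\top s$ from $T^2$ to $1$ has total degree at least $2^r$.
\end{proposition}

\begin{proof}
Minimize $u_0$ over $u,v\ge0$ subject to $u_0\le T^2$, $v_0\le T$ and
\[
u_j\le Tu_{j-1},\quad u_j\le Tv_{j-1},\quad v_j\le T^{1-2^{-j}}(u_{j-1}+v_{j-1})\qquad(j=1,\dots,r),
\]
and add slack variables. The optimal value is zero. For $\lambda\in[0,2]$, define $U_0=T^\lambda$, $V_0=T$ and
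\[
U_j=T\min\{U_{j-1},V_{j-1}\},\qquad V_j=T^{1-2^{-j}}(U_{j-1}+V_{j-1}).
\]
These values form a feasible point $x'$.

Take a point of $\Wide(\gamma)$ with $x^\top s=T^\lambda$. Weak duality gives $u_0\le T^\lambda$, so $u_r\le U_r$ and $v_r\le V_r$.
Also, $s^\top x'=c^\top x'-b^\top y\le2T^\lambda$, which implies $x'\le(2n/\gamma)x$.
Hence $v_r/u_r$ is within a factor $2n/\gamma$ of $V_r/U_r$.

The limits $\theta_j=2^j\lim_{T\to\infty}\log_T(V_j/U_j)$ satisfy $\theta_0=1-\lambda$ and $\theta_j=2|\theta_{j-1}|-1$.
Thus $\theta_r=(-1)^i$ at $\lambda=2i/2^r$ for $i=0,\dots,2^r$.
For large $T$, the function $v_r-u_r$ therefore changes sign at least $2^r$ times along the trajectory.
On an arc of degree $d$, it either vanishes identically or has at most $d$ zeros. Each sign change produces a distinct zero on an arc of the second kind, so the total degree is at least $2^r$.
\end{proof}

In particular, no IPM that moves inside $\Wide(\gamma)$ along arcs of degree polynomial in $n$ is strongly polynomial.

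\section{Conclusion}\label{sec:conclusion}

We showed that Taylor arcs of logarithmic order, computed inexactly from a feasible or infeasible start, compete on every LOP with all piecewise rational trajectories in the Euclidean neighborhood.
We also found the exponents of the largest gain of arcs over lines there: $1/4$ for arcs of fixed degree at least two, and $1/6$ for ellipses.
In the feasible wide neighborhood, the gain is at most logarithmic. A polynomial advantage of an arc-search method there must therefore come from the difficulty of finding good segments, since such segments exist.

Several questions remain.
The additive term $L$ in Theorem~\ref{thm:main} cannot be removed for Algorithm~\ref{alg}, which at most halves $\mu$ in one iteration. A combination with the long steps of~\cite{ADLNV,DMNV} might avoid it.
We do not know whether the logarithmic factors in Theorems~\ref{thm:main} and~\ref{thm:replace} are necessary, or whether the results extend to semidefinite optimization.
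Finally, the analysis counts iterations and linear systems in real arithmetic, and the numerical behavior of the method has not been tested.

\end{document}
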